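# Coded Caching via Binary Projective Geometry: An order-optimal linear delivery scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective geometry scheme of Chittoor, Bhavana and Krishnan serves $K$ users at rate $\Theta(K/\log K)$ with a constant cache fraction. We keep its caches unchanged and ask for the best rate of linear delivery. For geometries over $\mathbb F_2$ we determine this rate up to a constant factor. With $N\ge K$ files, the best global caching gain is $\Theta(\sqrt{1+KM/N})$, the square root of the Maddah-Ali–Niesen gain. For a constant cache fraction and any $N$, the best rate is $\Theta(\sqrt{\min(N,K)})$. The lower bounds hold for linear delivery over every finite field, with any subpacketization. The matching scheme works over every finite field of odd characteristic and has large subpacketization. For a constant cache fraction, however, rate $O(K^{1/2+\eta})$ needs only polynomial subpacketization for each $\eta>0$, and rate $K^{1/2+o(1)}$ needs only the original subfiles. For geometries over $\mathbb F_q$ with fixed $q\ge3$, a constant cache fraction and $N\geq K$, we show that the best linear rate lies between $\Omega(\sqrt K)$ and $O(K^{1-1/q})$.

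## I. Introduction

Coded caching uses memory at the receivers of a broadcast network to make each transmission useful to many of them. In the model of Maddah-Ali and Niesen [1], a server holds $N$ files, each split into $F$ subfiles. Each of $K$ users stores a fraction $M/N$ of every file and later demands one file. The *rate* $R$ is the worst-case length of the broadcast, measured in files. The *global caching gain* is $\gamma=K(1-M/N)/R$. The scheme of [1] has gain $1+KM/N$, which is optimal for uncoded placement when $N\ge K$ [2]. Its *subpacketization* $F$ is exponential in $K$ for constant $M/N$.

Many constructions give up some gain to reduce $F$ [3]–[5]. Chittoor, Bhavana and Krishnan [6] take the points of a projective space over $\mathbb F_q$ as users, and independent sets of points as subfiles. A user caches a subfile when it lies in the span of the set. For a constant cache fraction, this gives $F=q^{O((\log_qK)^2)}$ and $R=\Theta(K/\log K)$. Later versions [7], [8] change the placement and reach rate $\Theta(K/(\log K)^j)$ for any fixed $j$. In all of them, each transmission is a sum of subfiles that its recipients decode at once.

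It is natural to ask whether the logarithmic gain of [6] is forced by the caches or by the delivery. The bound of [2] is only a constant for these parameters, so it leaves almost the whole range open. Lubetzky and Stav [9] showed that the length of a linear index code can depend strongly on the characteristic of the field. This suggests coding over a field unrelated to the geometry. We do so, and for $q=2$ we find the optimal order of the linear rate. Our question concerns this particular placement; other placements are known to give smaller rates for very large $K$ [5].

The paper is organized as follows. Section II reviews the placement of [6]. Section III proves a lower bound for linear delivery over any finite field. Section IV gives the new delivery scheme. The server first broadcasts a small part of the Fourier transform of each demanded file. Each user combines this with its cache to obtain a second, smaller cache, and these second caches support a large gain.

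Section V shows that the two bounds match for $q=2$. If $N\ge K$ and the field has odd characteristic, the optimal linear gain $\gamma^*$ satisfies
$$\frac1{2\sqrt2}\sqrt{1+\frac{KM}N}\ \le\ \gamma^*\ \le\ 6\sqrt{1+\frac{KM}N}.$$
That section also treats small libraries, general $q$, and subpacketization. As a by-product, we find the worst-case cost of moving a binary linear index code to odd characteristic, a problem considered in [10]: length $d$ becomes $\Theta(2^{d/2})$. We do not determine the exponent for $q\ge3$, and our lower bounds do not cover nonlinear delivery.

*Notations and Terminology:* We write $[D]=\{1,\dots,D\}$ and $\theta(j)=(q^j-1)/(q-1)$. The binary entropy function is $H(\cdot)$. The geometry is defined over $\mathbb F_q$, which has characteristic $p$. The data symbols lie in a second finite field $\mathbb F$. A *point* is a one-dimensional subspace. We fix a spanning vector of each point and use the same letter for both.

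## II. Review of the projective geometry scheme in [6]

The construction in [6] has parameters $(k,m,t,q)$ and uses the subspaces of $\mathbb F_q^k$ that contain a fixed $(t-1)$-dimensional subspace. We pass to the quotient by that subspace and put
$$n=k-t+1,\qquad r=m+1,\qquad d=r+1,\qquad \alpha=n-r .$$
We assume $\alpha\ge1$, since otherwise every user caches everything. Let $\mathcal P$ be the set of $r$-dimensional subspaces of $\mathbb F_q^n$. Whether a subfile is cached depends only on its span, so we group the subfiles by their spans.

**Definition 1.** In the *$(n,r,q)$ placement*, the users are the points of $\mathbb F_q^n$. Each file $W_i$, $i\in[N]$, is split into equal *blocks* $W_{i,P}$, $P\in\mathcal P$. User $u$ caches $W_{i,P}$ if and only if $u\in P$.

Counting points gives
$$K=\theta(n),\qquad \frac{KM}N=\theta(r),\qquad K\Big(1-\frac MN\Big)=q^r\theta(\alpha).\tag{1}$$
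In particular $M/N\le q^{-\alpha}$. By a *constant cache fraction* we mean that $q$ and $\alpha$ are fixed.

In [6], the block $W_{i,P}$ has one subfile for each set of $r$ points spanning $P$. The number of such sets is
$$b=\frac{\prod_{i=0}^{r-1}(q^r-q^i)}{(q-1)^r\,r!}\ \ge\ \frac{q^{r(r-1)}}{r!}.\tag{2}$$
The subpacketization of [6] is therefore $F_0=b|\mathcal P|$. Its delivery has gain $d$ and rate $R_0=q^r\theta(\alpha)/d$.

**Definition 2.** In a *linear delivery scheme over $\mathbb F$* with block length $L$, each block is a vector in $\mathbb F^L$, so that $F=L|\mathcal P|$. Given the demands, the server sends $\mathbb F$-linear combinations of the file symbols. Each user $u$ must recover its file $W_{f(u)}$ from these and its cache. The rate is the largest number of symbols sent for any demands, divided by $F$. We write $R^*_{\mathbb F}$ for the infimum of the rate over all $L$ and all such schemes, and $\gamma^*_{\mathbb F}=K(1-M/N)/R^*_{\mathbb F}$.

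Subfiles that are longer strings over $\mathbb F$ are handled by applying a scheme symbol by symbol.

## III. A lower bound on the rate of linear delivery

The following lemma is a block form of the product inequality for the minranks of a graph and its complement [11], [9]. Block representations of this kind are studied in [12].

**Lemma 1.** *Suppose that the users in a set $\mathcal U$ demand distinct files, and that a linear scheme with block length $L$ serves them with $S$ symbols. Let $\mathcal E$ be any set of pairs $(u,P)$ with $u\in\mathcal U$, $P\in\mathcal P$ and $u\notin P$. Let $G$ be a matrix over an extension of $\mathbb F$, with $a\times a$ blocks $G_{e,e'}$ indexed by $\mathcal E$, such that*

- *every diagonal block $G_{e,e}$ is invertible;*
- *$G_{(u,P),(u',P')}=0$ whenever $u\in P'$.*

*Then $S\cdot\operatorname{rank}G\ \ge\ aL|\mathcal E|$.*

*Proof.* For $e=(u,P)\in\mathcal E$ let $z_e=W_{f(u),P}$. These are distinct blocks. Set all other blocks of the library to zero. The broadcast is then $\sum_eA_ez_e$ for some $S\times L$ matrices $A_e$.

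Fix $e=(u,P)$, and consider the inputs $z$ supported on the pairs $(u',P')$ with $u\notin P'$. For these inputs the cache of $u$ is zero, so the broadcast alone determines $z_e$. A linear function that is determined by another linear function factors linearly through it. Hence there is an $L\times S$ matrix $B_e$ with
$$B_eA_e=I,\qquad B_eA_{e'}=0\quad\text{for all } e'=(u',P')\ne e\text{ with }u\notin P'.$$

The block matrix $\Lambda=(B_eA_{e'})_{e,e'}$ has rank at most $S$. The matrix with blocks $B_eA_{e'}\otimes G_{e,e'}$ is a submatrix of $\Lambda\otimes G$, so its rank is at most $S\cdot\operatorname{rank}G$. In each of its off-diagonal blocks one of the two factors vanishes, and its diagonal blocks are invertible. Its rank is therefore $aL|\mathcal E|$. ∎

To construct $G$, we write the condition $u\in P$ as an equality between quantities that each depend on half of $u$. We then test this equality by a difference, a standard device in the study of nondeterministic rank [13].

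**Theorem 1.** *The following hold for the $(n,r,q)$ placement and every finite field $\mathbb F$.*

*(a) If $N\ge K$, then*
$$R^*_{\mathbb F}\ \ge\ \frac{q^{n-1}}{q^{\lfloor d/2\rfloor}+q^{\lceil d/2\rceil}}.$$

*(b) For every $N$, we have $R^*_{\mathbb F}\ge\frac\sigma2\left(1-\frac MN\right)$, where $\sigma=\min\big(\lfloor\sqrt N\rfloor,\ q^{\lfloor (n-1)/2\rfloor}\big)$.*

*Proof.* (a) Let all users demand distinct files. Fix a surjective linear map $\pi:\mathbb F_q^n\to\mathbb F_q^d$. Write $\mathbb F_q^d=V_1\oplus V_2$, where the summands have dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For each user write $\pi(u)=u_1-u_2$ with $u_i\in V_i$.

For each $P\in\mathcal P$ we have $\dim\pi(P)\le r<d$. So there is a nonzero linear form $h_P$ on $\mathbb F_q^d$ that vanishes on $\pi(P)$. Let
$$\mathcal E=\{(u,P):h_P(\pi(u))\ne0\}.$$
Every such pair has $u\notin P$. The form $h_P\circ\pi$ is nonzero on exactly $q^{n-1}$ points, so $|\mathcal E|=q^{n-1}|\mathcal P|$.

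Choose any injective map $\phi$ from the set $\mathbb F_q$ into an extension of $\mathbb F$, and define
$$G_{(u,P),(u',P')}=\phi\big(h_{P'}(u_1)\big)-\phi\big(h_{P'}(u_2)\big).$$
This entry is zero exactly when $h_{P'}(\pi(u))=0$. Hence $G$ satisfies the conditions of Lemma 1 with $a=1$. It is the difference of a matrix with at most $|V_1|$ distinct rows and a matrix with at most $|V_2|$ distinct rows. Thus $\operatorname{rank}G\le|V_1|+|V_2|$. Lemma 1 gives the claim after division by $F=L|\mathcal P|$.

(b) Write $\mathbb F_q^n=\langle v_0\rangle\oplus V_1\oplus V_2$ with $v_0\neq 0$ and $\dim V_i\ge\lfloor(n-1)/2\rfloor$. Choose $X_i\subseteq V_i$ of size $\sigma$. The vectors $v_0+x_1-x_2$ with $x_i\in X_i$ span $\sigma^2\le N$ distinct points. Let these users demand distinct files, and let $\mathcal E$ consist of all their pairs $(u,P)$ with $u\notin P$. Then $|\mathcal E|=\sigma^2(1-M/N)|\mathcal P|$.

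Choose injective maps $\phi_P$ from the sets $\mathbb F_q^n/P$ into a common extension of $\mathbb F$. For the user $u$ spanned by $v_0+x_1-x_2$, put
$$G_{(u,P),(u',P')}=\phi_{P'}(v_0+x_1+P')-\phi_{P'}(x_2+P').$$
This entry is zero exactly when $u\in P'$. As in (a), $\operatorname{rank}G\le2\sigma$, and Lemma 1 completes the proof. ∎

**Remark 1.** If $N\ge K$ and $\mathbb F$ has characteristic $p$, then no linear scheme improves on [6]. To see this, take a large finite field $\mathbb F'$ containing $\mathbb F$ and $\mathbb F_q$. Choose a linear map $\pi:\mathbb F'^n\to\mathbb F'^d$ that is injective on the $\mathbb F'$-span of every $d$-dimensional subspace of $\mathbb F_q^n$. Such a map exists, because we only require finitely many nonzero polynomials in its entries not to vanish. Let $h_P$ be a linear form whose kernel is the span of $\pi(P)$. The matrix with entries $h_{P'}(\pi(u))$ has rank at most $d$, and an entry is zero exactly when $u\in P'$. Lemma 1, applied to all uncached pairs, gives $R^*_{\mathbb F}\ge R_0$.

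## IV. A new delivery scheme

In view of Remark 1, we work in a different characteristic. Throughout this section, $\mathbb F$ has characteristic other than $p$ and contains a primitive $p$-th root of unity. For $q=2$, this says only that $\mathbb F$ has odd characteristic.

### A. Reduction to hyperplanes

**Lemma 2.** *Suppose that the $(d,r,q)$ placement with $N$ files has a linear scheme of rate $\rho$ and block length $L$. Then the $(n,r,q)$ placement with $N$ files has a linear scheme of rate at most $\theta(\alpha)\rho$ and block length $L$.*

*Proof.* Let $Q$ be a $d$-dimensional subspace of $\mathbb F_q^n$. The users in $Q$ and the blocks indexed by $P\subset Q$ form a copy of the $(d,r,q)$ placement. Run the given scheme on every such copy. If $u\notin P$, then $u$ obtains $W_{f(u),P}$ from the copy $Q=P+\langle u\rangle$.

Each copy uses at most $\rho L\theta(d)$ symbols. Each $Q$ contains $\theta(d)$ members of $\mathcal P$, and each member of $\mathcal P$ lies in $\theta(\alpha)$ subspaces $Q$. So there are $|\mathcal P|\theta(\alpha)/\theta(d)$ copies, and the total is at most $\rho\,\theta(\alpha)L|\mathcal P|$ symbols. ∎

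In the construction below we may thus assume $n=d$. We write $V=\mathbb F_q^d$, so that $\mathcal P$ is the set of hyperplanes of $V$.

### B. The caches in the Fourier domain

Let $\Omega$ be a finite set, to be chosen below, and let $L=(q-1)|\Omega|$. Each hyperplane $P$ equals $h^\perp$ for exactly $q-1$ nonzero vectors $h\in V$. We label the symbols of $W_{i,P}$ as $W_i(h,\omega)$, where $h^\perp=P$ and $\omega\in\Omega$. User $u$ then caches $W_i(h,\omega)$ exactly when $h\cdot u=0$.

Fix a nontrivial additive character $\psi:\mathbb F_q\to\mathbb F^\times$. For $x\in V$ and $\omega\in\Omega$, define
$$\widehat W_i(x,\omega)=\sum_{h\ne0}\psi(h\cdot x)\,W_i(h,\omega).$$
For $q=2$ this is the Walsh–Hadamard transform. It exchanges sign patterns and shifts, two structures that are familiar from storage codes [14], [15].

**Lemma 3.** *(a) From its cache, user $u$ can compute $\sum_{c\in\mathbb F_q}\widehat W_i(x+cu,\omega)$ for all $i$, $x$ and $\omega$.*

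*(b) The symbols $\widehat W_i(x,\omega)$ with $x\ne0$ and $\omega\in\Omega$ determine $W_i$.*

*Proof.* The sum $\sum_c\psi(c\,h\cdot u)$ equals $q$ if $h\cdot u=0$, and is zero otherwise. Hence
$$\sum_{c\in\mathbb F_q}\widehat W_i(x+cu,\omega)=q\sum_{h\ne0,\ h\cdot u=0}\psi(h\cdot x)\,W_i(h,\omega).$$
The right side involves only cached symbols, which proves (a).

The transform has no term with $h=0$, so $\sum_{x\in V}\widehat W_i(x,\omega)=0$. The given symbols therefore also determine $\widehat W_i(0,\omega)$. Since $q$ is invertible in $\mathbb F$, we recover $W_i(h,\omega)=q^{-d}\sum_x\psi(-h\cdot x)\widehat W_i(x,\omega)$. ∎

For $q=2$, part (a) says that user $u$ knows $\widehat W_i(x,\omega)+\widehat W_i(x+u,\omega)$. If the server broadcasts the symbol at position $y$, then user $u$ learns the symbol at position $y+u$. One transmission thus gives a *different* symbol to each user. We use this to build new caches after the demands are known.

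### C. Delivery in two stages

We use designs in the sense of Nisan and Wigderson [16].

**Definition 3.** A *$(D,w,\lambda)$-design on $V$* is a family $(U_y)_{y\in V}$ of $w$-element subsets of $[D]$ with $|U_y\cap U_{y'}|\le\lambda$ for all $y\ne y'$.

The basic example consists of $q^d$ distinct singletons and has $(D,w,\lambda)=(q^d,1,0)$. Other designs serve only to reduce the subpacketization.

Fix a design and an integer $s\ge2$, and let $\Omega=\{0,\dots,s-1\}^D$. Call a pair $(y,\omega)\in V\times\Omega$ *open* if $\omega$ has at most $(q-1)\lambda$ nonzero entries in the positions $U_y$. For each $y$, the fraction of words $\omega$ for which $(y,\omega)$ is open is
$$\varepsilon=s^{-w}\sum_{j\le(q-1)\lambda}\binom wj(s-1)^j.\tag{3}$$

For $x\in V$ and a user $u$, let
$$U_{x,u}=\bigcup_{c\in\mathbb F_q\setminus\{0\}}U_{x+cu}.$$
This set has at most $(q-1)w$ elements. For $\tau\in\{0,\dots,s-1\}^{(q-1)w}$, let $\omega[x,u;\tau]$ be the word obtained from $\omega$ by writing the first $|U_{x,u}|$ entries of $\tau$ into the positions $U_{x,u}$, in increasing order.

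The server transmits as follows.

*Stage 1.* For every demanded file $W_i$ and every open pair $(y,\omega)$, send $\widehat W_i(y,\omega)$.

*Stage 2.* For every $x\in V\setminus\{0\}$, every $\omega\in\Omega$ and every nonzero $\tau$, send
$$T(x,\omega,\tau)=\sum_{u\,:\ \omega\text{ vanishes on }U_{x,u}}\widehat W_{f(u)}\big(x,\ \omega[x,u;\tau]\big).\tag{4}$$

For a fixed $x$ and the singleton design, (4) is a variant of the delivery of Yan et al. [3]. Nearly disjoint sets play a similar role in the Ruzsa–Szemerédi graphs of [17]. The new step is Stage 1, which creates the side information that (4) needs.

**Lemma 4.** *Suppose that $(x+cu,\omega)$ is open for every $c\ne0$. Then, after Stage 1, user $u$ knows $\widehat W_i(x,\omega)$ for every demanded file $W_i$.*

*Proof.* The user knows the sum in Lemma 3(a). All its terms with $c\ne0$ were sent in Stage 1. ∎

**Lemma 5.** *After Stage 2, every user $u$ can recover $W_{f(u)}$.*

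*Proof.* By Lemma 3(b), it suffices to recover $\widehat W_{f(u)}(x,\omega)$ for each $x\ne0$ and each $\omega$. If $\omega$ vanishes on $U_{x,u}$, then Lemma 4 applies directly.

Otherwise, let $\omega_0$ be obtained from $\omega$ by setting the entries in $U_{x,u}$ to zero. Let $\tau$ list the entries of $\omega$ in $U_{x,u}$, followed by zeros. Then $\tau\ne0$ and $\omega_0[x,u;\tau]=\omega$. So the wanted symbol is the term of $T(x,\omega_0,\tau)$ indexed by $u$.

Any other term of this sum has the form $\widehat W_{f(u')}(x,\omega')$, with $u'\ne u$ and $\omega'=\omega_0[x,u';\tau]$. Fix $c\ne0$. The word $\omega_0$ vanishes on $U_{x+cu}$, and $\omega'$ differs from $\omega_0$ only within $U_{x,u'}$. Since $u$ and $u'$ are distinct points, $x+cu\ne x+c'u'$ for all $c'\ne0$. Therefore
$$|U_{x+cu}\cap U_{x,u'}|\le(q-1)\lambda,$$
and $(x+cu,\omega')$ is open. This holds for every $c\ne0$, so user $u$ knows the term by Lemma 4. It subtracts all such terms from $T(x,\omega_0,\tau)$ and obtains the wanted symbol. ∎

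We now collect the parameters, for general $n$.

**Theorem 2.** *Let $\mathbb F$ have characteristic other than $p$ and contain a primitive $p$-th root of unity. Given a $(D,w,\lambda)$-design on $\mathbb F_q^d$ and an integer $s\ge2$, the $(n,r,q)$ placement has a linear delivery scheme over $\mathbb F$ with*
$$L=(q-1)s^D,\qquad R\le\theta(\alpha)\left(\nu\varepsilon+s^{(q-1)w}-1\right).$$
*Here $\varepsilon$ is given by (3), and*
$$\nu=\frac{q^d}{q^d-1}\min\big(N,\theta(d)\big)\ \le\ \min\big(q^d,\ 2N,\ 2K\big).$$

*Proof.* First let $n=d$. Lemma 5 shows that the scheme is correct. A file has $(q^d-1)|\Omega|$ symbols. At most $\min(N,\theta(d))$ distinct files are demanded, and Stage 1 sends $\varepsilon q^d|\Omega|$ symbols for each of them. Stage 2 sends $(q^d-1)|\Omega|(s^{(q-1)w}-1)$ symbols. The rate is thus at most $\nu\varepsilon+s^{(q-1)w}-1$. Lemma 2 gives the general case. ∎

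## V. Asymptotic analysis of the new scheme

### A. The optimal linear rate for $q=2$

**Theorem 3.** *Consider the $(n,r,2)$ placement, and let $\mathbb F$ be a finite field of odd characteristic.*

*(a) If $N\ge K$, then*
$$\frac1{2\sqrt2}\sqrt{1+\frac{KM}N}\ \le\ \gamma^*_{\mathbb F}\ \le\ 6\sqrt{1+\frac{KM}N}.$$

*(b) For every $N$,*
$$\tfrac18\sqrt{\min(N,K)}\ \le\ R^*_{\mathbb F}\ \le\ 2^{\alpha+3/2}\sqrt{\min(N,K)}.$$

*The upper bound in (a) and the lower bound in (b) also hold in characteristic $2$.*

*Proof.* Apply Theorem 2 with the singleton design and $s=\lceil\sqrt\nu\,\rceil$. Then $\varepsilon=1/s$, and
$$R\le\theta(\alpha)\left(\frac\nu s+s-1\right)\le2\,\theta(\alpha)\sqrt\nu.\tag{5}$$

(a) By (1), we have $1+KM/N=2^r$ and $K(1-M/N)=2^r\theta(\alpha)<2^n$. Since $\nu\le2^{r+1}$, the scheme in (5) has gain at least $2^{r/2}/(2\sqrt2)$. On the other hand, $2^{\lfloor d/2\rfloor}+2^{\lceil d/2\rceil}\le3\cdot2^{r/2}$. Theorem 1(a) then gives $R^*_{\mathbb F}\ge2^{n-1}/(3\cdot2^{r/2})$, so $\gamma^*_{\mathbb F}\le6\cdot2^{r/2}$.

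(b) The upper bound follows from (5), because $\theta(\alpha)<2^\alpha$ and $\nu\le2\min(N,K)$. The lower bound follows from Theorem 1(b), because $1-M/N\ge\frac12$ and $\sigma\ge\frac12\sqrt{\min(N,K)}$.

The last assertion holds because Theorem 1 applies to every finite field. ∎

### B. Subpacketization and general $q$

For a constant cache fraction, the singleton design gives $F=2^{O(K\log K)}$. To reduce this we use shorter designs, obtained by the usual greedy argument.

**Lemma 6.** *Let $0<\delta\le\frac12$, and put*
$$w=\Big\lceil\frac dq\log_2q\Big\rceil,\qquad\lambda=\lfloor\delta w\rfloor,\qquad J=\big\lceil2^{(q+1)/\delta}\big\rceil.$$
*Then there is a $(wJ,w,\lambda)$-design on $\mathbb F_q^d$.*

*Proof.* A word in $[J]^w$ agrees in more than $\lambda$ positions with at most $2^wJ^{w-\lambda-1}$ words, itself included. We can therefore choose greedily at least $J^{\lambda+1}/2^w$ words that pairwise agree in at most $\lambda$ positions. Since $\lambda+1>\delta w$, this number is at least $2^{qw}\ge q^d$. Assign a distinct chosen word $\xi_y$ to each $y\in\mathbb F_q^d$, and let $U_y=\{(j,\xi_y(j)):j\in[w]\}\subseteq[w]\times[J]$. ∎

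**Theorem 4.** *Fix $q$ and $\alpha$, and let $\mathbb F$ be as in Theorem 2. As $K\to\infty$, and for any $N$, the $(n,r,q)$ placement has linear delivery schemes over $\mathbb F$ with each of the following parameters:*

*(a) $R=O(K^{1-1/q})$, with no restriction on $F$;*

*(b) $R=O(K^{1-1/q+\eta})$ and $F\le K^{C}$, for any fixed $\eta>0$, where $C$ depends on $q$, $\alpha$ and $\eta$;*

*(c) $R\le K^{1-1/q+o(1)}$ and $F=F_0$, the subpacketization of [6].*

*Proof.* Since $q$ and $\alpha$ are fixed, $K=\Theta(q^d)$.

(a) Use the singleton design and $s=\lceil q^{d/q}\rceil$ in Theorem 2. Both $\nu/s$ and $s^{q-1}$ are $O(q^{d(1-1/q)})$.

(b) Let $0<\delta\le\frac1{2(q-1)}$ and $\beta=H((q-1)\delta)$. Use the design of Lemma 6 with $s=2$. The standard bound on binomial sums gives $\varepsilon\le2^{-(1-\beta)w}$. We also have $\nu\le q^d\le2^{qw}$ and $2^w\le2q^{d/q}$. Theorem 2 yields
$$R\ \le\ 2\,\theta(\alpha)\,2^{(q-1+\beta)w}\ \le\ 2^{q+1}\theta(\alpha)\,q^{d(1-1/q+\beta/q)},\tag{6}$$
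with $L=(q-1)2^{wJ}$.

Fix $\delta$ so small that $\beta/q\le\eta$. Then $J$ is a constant and $w=O(\log K)$, so $L$ is polynomial in $K$. Every member of $\mathcal P$ is an intersection of $\alpha$ of the $K$ hyperplanes, so $|\mathcal P|\le K^\alpha$. Hence $F=L|\mathcal P|$ is polynomial in $K$.

(c) For large $d$, take $\delta=2(q+1)/\log_2d$ in (6). Then $\beta\to0$ and $J=\lceil\sqrt d\,\rceil$, so $L=2^{O(d^{3/2})}$. By (2), a block of the scheme in [6] has $b=2^{\Omega(d^2)}$ subfiles. Treat each subfile as one symbol, append zeros until the block length is a multiple of $L$, and run our scheme $\lceil b/L\rceil$ times. The appended zeros need no storage. This multiplies the rate in (6) by at most $1+L/b=1+o(1)$. ∎

For $q=2$ and $N\ge K$, part (c) lowers the rate of [6] from $\Theta(K/\log K)$ to $K^{1/2+o(1)}$ with the same subfiles and the same caches, provided that the data are written over a field such as $\mathbb F_3$. By Theorem 1, no linear scheme has a smaller exponent. For $q\ge3$, the optimal linear exponent lies between $1/2$ and $1-1/q$, and we leave its value open.

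### C. Changing the field of an index code

An index coding problem is given by a digraph in which receiver $i$ wants message $i$ and knows the messages of its out-neighbours. The shortest scalar linear code over a field has length equal to the *minrank*. This is the least rank of a matrix with nonzero diagonal and with zeros at all off-diagonal non-arcs [18], [9].

Suppose that the minrank over $\mathbb F_2$ is $d$. The results of [10] bound the minrank over other fields by $2^d$, and the examples of [9] show that it can be superpolynomial in $d$. Our scheme determines the worst case up to a constant factor. The same order $2^{d/2}$ appears in [19] as the largest Lovász number of an undirected graph with binary minrank $d$.

**Corollary 1.** *Let $d\ge2$. Every digraph with minrank at most $d$ over $\mathbb F_2$ has minrank at most $2^{\lfloor d/2\rfloor}+2^{\lceil d/2\rceil}$ over every field. For some such digraph, every vector linear index code over a finite field of odd characteristic has broadcast length at least $2^{d/2}/4$ times the message length.*

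*Proof.* Write a binary minrank matrix as $(u_i\cdot h_j)_{i,j}$ with $u_i,h_j\in\mathbb F_2^d$. Split $u_i=u_i'+u_i''$, where the summands are supported on the first $\lfloor d/2\rfloor$ and the last $\lceil d/2\rceil$ coordinates. Regard the bits $u_i'\cdot h_j$ and $u_i''\cdot h_j$ as the elements $0,1$ of the new field, and subtract them. The resulting matrix has the same support as the original one. Its rank is at most $2^{\lfloor d/2\rfloor}+2^{\lceil d/2\rceil}$, as in Theorem 1.

For the second claim we use the universal digraph of [10]. Its vertex set $\mathcal E$ consists of the pairs $(u,P)$, where $u$ is a point of $\mathbb F_2^d$ and $P$ is a hyperplane not containing $u$. Receiver $(u,P)$ knows another message $(u',P')$ exactly when $u\notin P'$. If $h_{P'}$ is the linear form with kernel $P'$, then the matrix $(h_{P'}(u))$ shows that the binary minrank is at most $d$.

Now take a linear index code over $\mathbb F$ with message length $a$ and broadcast length $\ell$. Multiply its decoding and encoding matrices, as in the proof of Lemma 1. This gives a matrix $G$ of rank at most $\ell$, with identity diagonal blocks of size $a$, and with zero blocks wherever $u\in P'$. Apply Lemma 1 to $G$ and to the scheme in (5) for the $(d,d-1,2)$ placement with $N=K$. The ratio $L|\mathcal E|/S$ is the gain of that scheme, so
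$$\frac\ell a\ \ge\ \frac{L|\mathcal E|}S\ \ge\ \frac{2^{(d-1)/2}}{2\sqrt2}=\frac{2^{d/2}}4 .\qquad∎$$

### D. Numerical comparison

Table I compares the rates for $q=2$, $\alpha=1$ and $N\ge K$, where $M/N$ is just below $1/2$. The bound of [2] equals $1$ in every row. The scheme in (5) improves on [6] from $d=11$ onwards. Its column uses the singleton design, so it does not reflect the subpacketization savings of Theorem 4, which are asymptotic.

| $d$ | $K$ | Rate of [6] | Rate of the scheme in (5) | Linear lower bound (Theorem 1) |
|---|---|---|---|---|
| 10 | 1023 | 51.2 | 63 | 8 |
| 12 | 4095 | 170.7 | 127 | 16 |
| 16 | 65535 | 2048 | 511 | 64 |
| 20 | 1048575 | 26214.4 | 2047 | 256 |

**Table I.** Delivery rates for the $(d,d-1,2)$ placement.
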